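# How Accurate Can a Reparameterized Hypergradient Be? The Optimal Order of a Fixed Change of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The hypergradient of a bilevel problem is commonly estimated by evaluating the Implicit Function Theorem (IFT) formula at an approximate inner solution. The resulting error depends on the coordinates in which the inner problem is written. We ask how fast it can decay when the coordinates are chosen once, independently of the hyperparameters. For penalized problems with $d$ weights and one regularization parameter, under mild nondegeneracy conditions, we construct local coordinates in which an inner error $\delta$ gives a hypergradient error $\mathcal O(\delta^{d+1})$. This order is optimal: with a logistic validation loss, order $d+2$ is impossible for almost every validation set of at least $d+1$ points. With a fixed number $m$ of penalties, the optimal order grows like $d^{1/m}$. With one penalty per weight, it is exactly $2$. The upper bounds come from differential equations that a high order imposes on the validation curve, and the constructions come from rational approximations of this curve.

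## 1 Introduction

Gradient-based hyperparameter tuning differentiates a validation loss through a training problem that is only solved approximately. Ye, Peyré, Cremers and Ablin (2024) observed that a change of variables in the training problem leaves the true derivative unchanged, but modifies its usual estimator. We determine how much accuracy can be gained in this way.

**Penalized Bilevel Problems.** We consider

$$
h(y)=g(x^\star(y)),\qquad x^\star(y)=\operatorname*{arg\,min}_{x\in\mathbb R^d} f(x,y),\qquad f(x,y)=L(x)+y\cdot R(x). \tag{1}
$$

Here $L$ is the training loss, $g$ is the validation loss, and $R=(R_1,\dots,R_m)$ lists the penalties. All are $C^\infty$, and $y$ ranges over a connected open set $\mathcal Y\subset\mathbb R^m$. We only need $x^\star$ to be a smooth branch of local minimizers with positive definite Hessian $H(y)$.

**Reparameterized IFT Formula.** Let $x=\phi(z)$ be a diffeomorphism onto a neighborhood of the inner solutions under consideration. We call $\phi$ a *fixed* reparameterization because it does not depend on $y$. Put $\tilde g=g\circ\phi$ and $p(z,y)=\nabla_z[f(\phi(z),y)]$. In these coordinates, the IFT estimator of $\nabla h(y)$ is

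$$
\Omega^\phi(x,y)=-[\partial_y p(z,y)]^\top[\partial_z p(z,y)]^{-1}\nabla\tilde g(z),\qquad z=\phi^{-1}(x). \tag{2}
$$

It is exact at $x=x^\star(y)$, and its error is in general linear in $x-x^\star(y)$. Writing the penalty weights as $e^{y_i}$ multiplies $\Omega^\phi$ and $\nabla h$ by the same invertible matrix, so our results cover that convention too.

**Beyond Super Efficiency.** An estimator with quadratic error is called super-efficient. Ye et al. (2024, Prop. 8) found super-efficient fixed reparameterizations when $d=m=1$ and $g$ is affine. A diffeomorphism has infinitely many Taylor coefficients, so one might hope to cancel the quadratic error as well, then the cubic one, and so on. *Where does this process stop?*

**Contributions and Paper Organization.** The answer is governed by the dimensions $d$ and $m$, as summarized in Table 1.

- Sec. 2 shows that the order of $\Omega^\phi$ is equivalent to a separation of variables in the validation loss.
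- Sec. 3 derives obstructions to high order, and shows that they apply to almost every logistic validation loss with enough data points.
- Sec. 4 constructs high-order reparameterizations for general smooth problems. With one penalty, it reaches order $d+1$ locally and order $d-1$ on whole compact intervals.
- Sec. 5 combines the bounds and compares them with Newton preconditioning. Sec. 6 gives a closed-form example.

| Number of penalties | Optimal order |
|---|---|
| $m=1$ | exactly $d+1$ |
| $1<m<d$ | between $(m!\,(d-m))^{1/m}-m$ and $(m!\,(md+1))^{1/m}$ |
| $m=d$ | exactly $2$ |

*Table 1: Optimal order for almost every logistic validation set (Prop. 8).*

Our constructions use exact knowledge of the problem, including $h$. They are existence results, not algorithms. The upper bounds hold even when such knowledge is available.

**Related Work.** Linear error bounds for the IFT formula appear in Pedregosa (2016), Grazzi et al. (2020) and Ehrhardt and Roberts (2023). Super efficiency was studied by Ablin et al. (2020) for functions defined as a minimum. The closest work is Ye et al. (2024). Besides the scalar result above, they obtain order two by Newton preconditioning and, for affine $g$, by changes of variables that depend on $y$ and on the current iterate. We know of no earlier general construction of fixed reparameterizations of order three or more, and of no upper bound on their order.

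Other approaches modify the estimator itself. Dong et al. (2025) use inexact Newton steps, and El Khoury et al. (2026) cancel a first-order statistical bias with an orthogonal score. Mackey et al. (2018) study the possibilities and limits of higher-order orthogonality for moment equations. In our setting the estimator is always (2), and only the coordinates vary.

We borrow three ideas. Perturbing the inner objective by $\epsilon g$ underlies equilibrium propagation (Zucchet and Sacramento, 2022). Prop. 4 is a finite-order version of the equivalence of generating families (Hörmander, 1971; Arnold et al., 1985). The link between quadrature rules and Padé-type approximants is classical (Brezinski, 1980).

**Notation.** We write $z^\star(y)=\phi^{-1}(x^\star(y))$, and $\mathbf 1$ for a vector of ones. Subscripts $t$ and $w$ denote partial derivatives. All $\mathcal O(\cdot)$ estimates are locally uniform in $y$. The number of multi-indices $\alpha\in\mathbb N^m$ with $|\alpha|<r$ is

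$$M_r=\binom{m+r-1}{m}.$$

With derivatives evaluated at $x^\star(y)$, we set

$$A(y)=\nabla g^\top H^{-1}\nabla g,\qquad B(y)=DR\,H^{-1}DR^\top .$$

## 2 Error Analysis at Higher Order

We first define the quantity to be optimized.

**Definition 1 (Order).** A fixed reparameterization $\phi$ has *order* $r\in\{1,2,\dots\}$ on a connected open set $U\subset\mathcal Y$ if

$$\Omega^\phi(x,y)-\nabla h(y)=\mathcal O(\|x-x^\star(y)\|^r)\qquad\text{for } y\in U.$$

The *optimal order* $r^\star(y_0)$ is the supremum of the orders attained by fixed reparameterizations on neighborhoods of $y_0$.

Order one always holds, and order two is super efficiency for all $y\in U$. The next proposition removes the inverse Hessian from the definition.

**Proposition 1 (Separation of variables).** *The map $\phi$ has order $r$ on $U$ if and only if there is a function $k$, smooth near $0\in\mathbb R^d$ and independent of $y$, such that*

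$$
\tilde g(z)=h(y)+k(p(z,y))+\mathcal O(\|z-z^\star(y)\|^r)\qquad\text{for } y\in U. \tag{3}
$$

*Proof.* Near the inner solutions, $(p,y)$ is a coordinate system, and $\|p\|$, $\|z-z^\star(y)\|$ and $\|x-x^\star(y)\|$ are comparable. Write $\tilde g=G(p,y)$. By implicit differentiation at fixed $p$, formula (2) is exactly $\partial_yG$.

Order $r$ therefore means that the Taylor coefficients of $G(\cdot,y)-h(y)$ at $p=0$, of degree less than $r$, have zero derivative in $y$. Since $U$ is connected, this means that they are constant, which is (3). ∎

## 3 Obstructions to High Order

### 3.1 Differential Equations for the Validation Curve

We test the estimator on a particular approximate solution: the exact solution for a nearby hyperparameter.

**Proposition 2 (Necessary conditions).** *Assume that $\phi$ has order $r$ on $U$.*

*(a) Any $md+1$ of the functions $\partial^\alpha h$, $1\le|\alpha|<r$, satisfy a nontrivial polynomial relation with constant coefficients on $U$.*

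*(b) If $m=d$ and $r\ge3$, the pseudo-Riemannian metric $B(\nabla^2h)^{-1}B$ is flat on the part of $U$ where $\nabla^2h$ is invertible.*

*Proof.* Let $Q(y)=\partial_yp(z^\star(y),y)\in\mathbb R^{d\times m}$. Since $p$ is affine in its second argument, $p(z^\star(y),y+s)=Q(y)s$. Evaluating (3) at $(z^\star(y),y+s)$ gives

$$h(y+s)-h(y)=-k(Q(y)s)+\mathcal O(\|s\|^r).$$

Each $\partial^\alpha h$ with $1\le|\alpha|<r$ is thus a fixed polynomial in the $md$ entries of $Q$. Any $md+1$ polynomials in $md$ variables are algebraically dependent. This proves (a).

For (b), put $K=\nabla^2k(0)$, so that $\nabla^2h=-Q^\top KQ$. Where this matrix is invertible, so are $Q$ and $K$. The Jacobian $J=\partial z^\star=-(\partial_zp)^{-1}Q$ is then invertible, and $B=-Q^\top J=-J^\top Q$. Hence

$$B(\nabla^2h)^{-1}B=-J^\top K^{-1}J.$$

This is the pullback of a constant metric by the local diffeomorphism $z^\star$. ∎

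### 3.2 Logistic Validation Loss

Standard problems violate these conditions. We call *logistic setting* the situation where $L$ and $R$ are real-analytic, $DR(x^\star(y_1))$ has rank $m$ for some $y_1$, and

$$g(x)=\sum_{i=1}^N\log(1+e^{a_i\cdot x}).$$

The labels are absorbed into the validation features $a_i\in\mathbb R^d$. For the ridge penalty $R=\|x\|^2/2$, the rank condition is $x^\star(y_1)\neq0$. For the penalties $R_i=x_i^2/2$ used by Ye et al. (2024), it says that $x^\star(y_1)$ has no zero entry.

Let $\mathbb K$ be the field generated over $\mathbb R$ by the entries of $x^\star$ and $B$ and all their partial derivatives. These are analytic functions on $\mathcal Y$ that do not depend on the $a_i$.

**Proposition 3 (Algebraic independence).** *In the logistic setting, for Lebesgue-almost every $(a_1,\dots,a_N)$, any $N$ of the functions $\partial^\alpha h$, $\alpha\ne0$, are algebraically independent over $\mathbb K$.*

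The proof, in Appendix A.1, treats the exponentials $e^{a_i\cdot x^\star}$ as independent variables and computes a Jacobian with respect to them.

## 4 High-Order Reparameterizations

We build a model problem for which (3) holds, and then transport its coordinates to the given problem.

### 4.1 Reduction to a Value Function

For small $\epsilon$, let $V(y,\epsilon)$ be the local minimum value of $f(\cdot,y)+\epsilon g$ near $x^\star(y)$. Its gradient is $(R,g)$ evaluated at the minimizer. Therefore $\partial_\epsilon V(y,0)=h(y)$, and

$$
-\nabla^2V(y,0)=\begin{pmatrix}B&-\nabla h\\-\nabla h^\top&A\end{pmatrix}
$$

is the Gram matrix of $\nabla R_1,\dots,\nabla R_m,\nabla g$ for the inner product $H^{-1}$. We call $y$ *regular* if these $m+1$ gradients are linearly independent at $x^\star(y)$. Equivalently,

$$
B\succ0\qquad\text{and}\qquad A>\nabla h^\top B^{-1}\nabla h. \tag{4}
$$

**Proposition 4 (Transfer).** *Let $\Lambda\subset\mathcal Y$ be a compact convex set of regular points, and let $r\ge2$. Let $(\hat L,\hat R,\hat g)$ be another problem of the form (1), with the same dimensions, defined near a branch of nondegenerate local minimizers for $y$ near $\Lambda$. Assume that its value function satisfies $\hat V-V=\mathcal O(|\epsilon|^{r+1})$ for $y$ near $\Lambda$. If this problem has a fixed reparameterization of order $r$ near $\Lambda$, then so does $(L,R,g)$.*

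The proof, in Appendix A.2, uses $(R,g)$ as coordinates. The loss $L$ then becomes a Legendre transform of $V$ plus a sum of squares.

### 4.2 Model Problems

Put $n=d-m$, and use variables $(t,w)\in\mathbb R^m\times\mathbb R^n$. Let $\Gamma$ be the graph $w=\zeta(t)$ of a smooth map. A smooth function $\Phi(t,w)$ defined near $\Gamma$ is a *potential* if, on $\Gamma$,

$$\Phi=V(t,0),\qquad \Phi_w=0,\qquad\Phi_{ww}\succ0,\qquad\Phi_{tt}\prec0.$$

To check the last condition, note that differentiating the first two gives

$$
-\Phi_{tt}=B-\Phi_{tw}\Phi_{ww}^{-1}\Phi_{wt}\qquad\text{on }\Gamma. \tag{5}
$$

The *model* associated with a potential is

$$\hat L=\Phi-t\cdot\Phi_t,\qquad\hat R=\Phi_t,\qquad\hat g=h(t)+\mathbf 1\cdot\Phi_w.$$

On $\Gamma$, define $\omega_0=\nabla h+\Phi_{tw}\mathbf 1$ and $v=(-\Phi_{tt}^{-1}\omega_0,\mathbf 1)$.

**Proposition 5 (Properties of the models).**

*(a) The model has the nondegenerate local minimizer $(y,\zeta(y))$, with outer value $h(y)$. It satisfies $\hat V-V=\mathcal O(|\epsilon|^3)$ provided that*

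$$
-\omega_0^\top\Phi_{tt}^{-1}\omega_0+\mathbf 1^\top\Phi_{ww}\mathbf 1=A\qquad\text{on }\Gamma. \tag{6}
$$

*(b) Let $\Delta=\mathcal O(\|w-\zeta(t)\|^j)$ be smooth, with $j\ge3$. Then $\Phi+\Delta$ is a potential with the same $v$, and its value function differs from $\hat V$ by*

$$\frac{1-j}{j!}\,(-\epsilon)^j\,D^j\Delta(y,\zeta(y))[v,\dots,v]+\mathcal O(|\epsilon|^{j+1}).$$

*(c) Let $\rho(t)>0$ and $Z(t,w)\in\mathbb R^m$ be smooth, with $Z_t=\Phi_t\nabla\rho^\top$. Then*

$$z=(z_0,w),\qquad z_0=\rho\,\Phi_t-Z,$$

*are local coordinates along $\Gamma$. Let $p=(p_0,p_1,\dots,p_n)$ be the inner gradient in these coordinates. Then $p_0=(y-t)/\rho\in\mathbb R^m$. Given $\xi_1,\dots,\xi_n\in\mathbb R^m$ and a polynomial $\kappa$, put*

$$k(p)=\kappa(p_0)+\sum_{i=1}^n\frac{p_i}{1-\xi_i\cdot p_0},\qquad C_i=-(\Phi_{w_i}\xi_i+Z_{w_i}).$$

*The following identity holds:*

$$
h(y)+k(p)-\hat g=h(t+\rho p_0)-h(t)+\kappa(p_0)-\sum_{i=1}^n\frac{C_i\cdot p_0}{1-\xi_i\cdot p_0}. \tag{7}
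$$

*Proof.* (a) The inner objective is $\hat f=\Phi+(y-t)\cdot\Phi_t$, so

$$
d\hat f=\Phi_w\cdot dw+(y-t)\cdot d\hat R. \tag{8}
$$

The point $(y,\zeta(y))$ is critical, with value $V(y,0)$ and Hessian $\hat H=\operatorname{diag}(-\Phi_{tt},\Phi_{ww})$. At this point, $\hat g=h(y)$ and $\nabla\hat g=(\omega_0,\Phi_{ww}\mathbf 1)=\hat Hv$. Thus $\partial_\epsilon\hat V(y,0)=h(y)$, and $-\partial_\epsilon^2\hat V(y,0)=v^\top\hat Hv$ is the left side of (6).

(b) The derivatives of $\Phi$ up to order two are unchanged on $\Gamma$. The function $\hat f+\epsilon\hat g$ changes by

$$\Delta+(y-t,\epsilon\mathbf 1)\cdot\nabla\Delta.$$

The change in its minimum lies between the values of this expression at the old and new minimizers. Both minimizers equal $(y,\zeta(y))-\epsilon v+\mathcal O(\epsilon^2)$, and at both $(y-t,\epsilon\mathbf 1)=\epsilon v+\mathcal O(\epsilon^2)$. Taylor expansion gives the stated value at each.

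(c) The condition on $Z_t$ gives $dz_0=\rho\,d\hat R-\sum_iZ_{w_i}dw_i$. In particular, $\partial_tz_0=\rho\Phi_{tt}$ is invertible. Substituting into (8), we get $p_0=(y-t)/\rho$ and

$$p_i=\Phi_{w_i}+p_0\cdot Z_{w_i}=(1-\xi_i\cdot p_0)\Phi_{w_i}-C_i\cdot p_0.$$

Inserting this into $k$ gives (7). ∎

Identity (7) explains the role of the dimension. High order amounts to approximating $h$ by a rational function, and each coordinate $w_i$ supplies one partial fraction.

### 4.3 Any Number of Penalties

The first construction takes $\rho=1$ and works on whole compact sets.

**Proposition 6 (High order on compact sets).** *Let $\Lambda\subset\mathcal Y$ be a compact convex set of regular points. If $m+M_r\le d$, there is a fixed reparameterization of order $r$ on a neighborhood of $\Lambda$.*

*Proof.* We may assume $r\ge2$. Choose points $\bar\xi_1=0,\bar\xi_2,\dots,\bar\xi_{M_r}$ at which interpolation by polynomials of degree less than $r$ is uniquely solvable. For a large $T$, put $\xi_i=T\bar\xi_i$. There are unique smooth functions $b_2,\dots,b_{M_r}$ such that

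$$
\sum_{i=2}^{M_r}b_i(t)\,\xi_i^\alpha=\frac{\partial^\alpha h(t)}{|\alpha|!},\qquad1\le|\alpha|<r. \tag{9}
$$

They are $\mathcal O(1/T)$ in $C^1$ near $\Lambda$. For $M_r<i\le n$, put $\xi_i=0$ and $b_i=0$. Define

$$\Phi=\Phi_0(t)+\frac{u(t)}2w_1^2+\sum_{i\ge2}\Big(\frac{w_i^2}{2T}-b_i(t)w_i\Big),\qquad\zeta=(0,Tb_2,\dots,Tb_n),$$

where $\Phi_0$ is chosen so that $\Phi=V(t,0)$ on $\Gamma$. On $\Gamma$, whatever the positive function $u$,

$$-\Phi_{tt}=B-T\sum_{i\ge2}\nabla b_i\nabla b_i^\top=B+\mathcal O(1/T),\qquad\omega_0=\nabla h+\mathcal O(1/T).$$

Condition (6) prescribes $u=A-\nabla h^\top B^{-1}\nabla h+\mathcal O(1/T)$. For large $T$, (4) gives $u>0$ and $\Phi_{tt}\prec0$ near $\Lambda$, so $\Phi$ is a potential.

Next add terms $\beta_j(t)w_1^j$ to $\Phi$, for $j=3,\dots,r$ in turn. By Prop. 5(b), the $j$-th term changes $\hat V$ by $(1-j)(-\epsilon)^j\beta_j(y)+\mathcal O(|\epsilon|^{j+1})$. We can therefore arrange that $\hat V-V=\mathcal O(|\epsilon|^{r+1})$.

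In Prop. 5(c), take $\rho=1$, $\kappa=0$ and $Z=-\sum_{i\ge2}\xi_iw_i^2/(2T)$. Then $C_1=0$ because $\xi_1=0$, and $C_i=b_i\xi_i$ for $i\ge2$. By (9) and the multinomial formula, the right side of (7) is $\mathcal O(\|y-t\|^r)$. Thus (3) holds for the model.

Finally, $z$ determines $\hat R=z_0+Z(w)$. On $\Gamma$ this equals $\nabla_yV(t,0)$, which is injective on $\Lambda$ by strict concavity. A local diffeomorphism that is injective on a compact set is injective near it, so $z$ is a single chart near $\{(t,\zeta(t)):t\in\Lambda\}$. Props. 1 and 4 conclude. ∎

### 4.4 One Penalty

For $m=1$, Prop. 6 gives order $d-1$. Two further orders are available locally.

**Proposition 7 (Order $d+1$).** *Let $m=1$ and $d\ge2$. If $y_0$ is regular and*

$$h'(y_0)\,h'''(y_0)\neq2\,h''(y_0)^2,$$

*then there is a fixed reparameterization of order $d+1$ on a neighborhood of $y_0$.*

The full proof is in Appendix A.3. One order is gained by letting $\rho$ vary, which moves the poles in (7). Another is gained by using $w_1$ as an additional partial fraction. The coordinate $w_1$ is then no longer free to match $V$, and the main work is to find other corrections that preserve the order.

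**Remark 1 (Optimal hyperparameters).** For $m=1$, the hypotheses hold at every point with $h'(y_0)=0$, $h''(y_0)\ne0$ and $\nabla g(x^\star(y_0))\neq0$. Indeed, $\nabla R\neq0$ there, since otherwise $x^\star$ would be locally constant. The equation $h'=-\nabla g^\top H^{-1}\nabla R=0$ then makes the two gradients independent.

**Remark 2 (Order two).** Order two needs no spare coordinate. Suppose that $DR$ has rank $m$ and $\nabla g\neq0$ at $x^\star(y_0)$. Then $x^\star$ is locally an embedding, so $H^{-1}\nabla g$ extends from its image to a nonvanishing vector field $X$. By the flow-box theorem, $X=\partial_{z_1}$ in suitable coordinates. The function $g-h(y)-Xf(\cdot,y)$ vanishes at $x^\star(y)$ together with its gradient. This is (3) with $r=2$ and $k(p)=p_1$.

## 5 Comparison Between Methods

We can now combine the obstructions and the constructions.

**Proposition 8 (Optimal order).** *In the logistic setting, the following statements hold for almost every $(a_1,\dots,a_N)$.*

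*(a) If $m=1$ and $N\ge d+1$, then $r^\star(y)=d+1$ outside a discrete subset of $\mathcal Y$.*

*(b) If $m<d$ and $N\ge md+1$, then for almost every $y$,*

$$\big(m!\,(d-m)\big)^{1/m}-m<r^\star(y)\le\big(m!\,(md+1)\big)^{1/m}.$$

*(c) If $m=d$ and $N\ge\binom{d+4}{4}$, then $r^\star(y)=2$ for almost every $y$.*

*In each case, the upper bound holds at every $y\in\mathcal Y$.*

*Proof.* *Upper bounds.* An analytic identity on an open set extends to $\mathcal Y$. When $N\ge md+1$, Props. 2(a) and 3 thus show that order $r$ forces $M_r\le md+1$. For $m=1$ this reads $r\le d+1$. In general $M_r\ge r^m/m!$, which gives the bound in (b).

For (c), we may assume $d\ge2$. By Prop. 3, the derivatives of $h$ of orders two to four are algebraically independent over $\mathbb K$. In particular, $\nabla^2h$ is invertible on a dense open set. Let $\gamma=B(\nabla^2h)^{-1}B$. Up to a sign convention, the $1212$ component of its curvature tensor is

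$$\partial_1\partial_2\gamma_{12}-\tfrac12\partial_1^2\gamma_{22}-\tfrac12\partial_2^2\gamma_{11}+\text{terms in }\gamma^{-1}\text{ and }\partial\gamma .$$

This is a rational function over $\mathbb K$ of those derivatives of $h$, affine in the fourth-order ones. The coefficient of $\partial_1^4h$ is $\tfrac12[(\nabla^2h)^{-1}B]_{12}^2$. It is a nonzero rational function of $\nabla^2h$, because the second column of $B$ is nonzero. The curvature therefore vanishes on no open set, and Prop. 2(b) excludes order three.

*Lower bounds.* Let $m<d$. The Gram determinant of $\nabla R_1,\dots,\nabla R_m,\nabla g$ at $x^\star(y)$ is analytic in $(a_1,\dots,a_N,y)$. It is nonzero at $y_1$ if $a_1$ lies outside the span of the $\nabla R_i$ and the other $a_i$ vanish. For almost every data set, the nonregular points are thus the zeros of a nonzero analytic function.

At regular points, Prop. 6 applies whenever $(r+m-1)^m\le m!\,(d-m)$. Together with $r^\star\ge1$, this gives (b). If $m=1$ and $d\ge2$, Prop. 3 also shows that $h'h'''-2(h'')^2$ is not identically zero, so Prop. 7 gives (a).

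If $m=d$, including $m=d=1$, the same argument applies to the analytic function $\|\nabla g\|^2\det B$. Remark 2 gives order two wherever it is nonzero. ∎

For fixed $m$ and $d\to\infty$, the ratio of the two bounds in (b) tends to $m^{1/m}\le3^{1/3}<1.45$.

**Reparameterization versus Preconditioning.** Applying $j$ Newton steps before the IFT formula gives order at least $2^j$. The case $j=1$ is the Newton preconditioner of Ye et al. (2024, Prop. 5).

With a single penalty and $d\ge2$, the best fixed reparameterization exceeds the order guaranteed by this preconditioner. However, $\lceil\log_2(d+2)\rceil$ Newton steps exceed the order of every fixed reparameterization. With one penalty per weight, as in the experiments of Ye et al., and enough generic validation data, one Newton step already matches the best order that any fixed reparameterization can reach.

## 6 A Closed-Form Example

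The following instance has order three and can be checked by hand. Take $x=(t,w)\in\mathbb R^2$ and

$$f(x,y)=\tfrac12w^2-2(1+y-t)e^tw,\qquad g(x)=w-e^t.$$

The local minimizer is $x^\star(y)=(y,2e^y)$, and $h(y)=e^y$. Write $s=y-t$. In the original coordinates, the IFT formula equals $e^y(1-s)+\mathcal O(\|x-x^\star\|^2)$, so its error is linear.

Now use the coordinates $z=(w^2/4-2e^tw,\;w)$. The inner gradient becomes

$$p=\big(s,\;(1-s/2)w-2e^t\big).$$

Differentiating $g$ with respect to $y$ at fixed $p$ gives

$$\Omega^\phi(x,y)=e^t\,\frac{2+s}{2-s}=e^y\Big(1+\frac{s^3}{12}+\mathcal O(s^4)\Big).$$

In these coordinates, the IFT formula evaluates at $y$ the $[1/1]$ Padé approximant of $h'$ centered at $t$.

## Conclusion

A fixed change of variables can raise the order of the IFT formula far beyond two, but the gain is limited by the dimensions. With one penalty, each additional weight provides exactly one additional order. With one penalty per weight, the order stops at two.

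We have not determined the exact order for $1<m<d$. Least-squares ridge regression also remains open: our constructions apply to it, but its validation curve is rational, so Prop. 2(a) gives no upper bound. Finally, it would be useful to know how much of the gain survives when $\phi$ must be computed from approximate inner solutions.

## Appendix A: Proof of Propositions

### A.1 Proof of Proposition 3

There are countably many sets $\mathcal A$ of $N$ nonzero multi-indices, so we may fix one. We first find one data set for which $(\partial^\alpha h)_{\alpha\in\mathcal A}$ is algebraically independent over $\mathbb K$. Write $\sigma(u)=e^u/(1+e^u)$.

**Step 1: a nonzero determinant.** We claim that the vectors

$$\big(\partial^\alpha[\sigma(a\cdot x^\star+c)](y_1)\big)_{\alpha\in\mathcal A},\qquad(a,c)\in\mathbb R^d\times\mathbb R,$$

span $\mathbb R^N$. Suppose that a functional $\mathcal D=\sum_{\alpha\in\mathcal A}\gamma_\alpha\partial^\alpha|_{y_1}$ annihilates every $\sigma(a\cdot x^\star+c)$. Multiplying by $e^{-c}$ and letting $c\to-\infty$ gives $\mathcal De^{a\cdot x^\star}=0$. Differentiating in $a$ at $0$ shows that $\mathcal D$ annihilates all polynomials in $x^\star$.

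The Jacobian $\partial x^\star=-H^{-1}DR^\top$ is injective at $y_1$, so these polynomials realize every finite Taylor expansion at $y_1$. Hence all $\gamma_\alpha$ vanish, which proves the claim. There are therefore constants $c_i$ and a nonempty open set of data on which

$$
\det\big(\partial^\alpha[\sigma(a_i\cdot x^\star+c_i)](y_1)\big)_{\alpha,i}\neq0. \tag{A1}
$$

**Step 2: independent exponentials.** Choose $b\in\mathbb R^d$ such that $\theta=b\cdot x^\star$ is nonconstant. Let $\mathbb K'$ be a field generated over $\mathbb R$ by countably many analytic functions on $\mathcal Y$.

Only countably many $s\in\mathbb R$ make $e^{s\theta}$ algebraic over $\mathbb K'$. Otherwise, uncountably many such $s$ would be linearly independent over $\mathbb Q$. Their exponentials would be algebraically independent over $\mathbb R$, whereas $\mathbb K'$ has countable transcendence degree.

Taking ratios, we see that for any $a$, only countably many $s$ make $e^{(a+sb)\cdot x^\star}$ algebraic over $\mathbb K'$. Perturbing $a_1,\dots,a_N$ in turn, we obtain data that satisfy (A1) and for which the functions $E_i=e^{a_i\cdot x^\star}$ are algebraically independent over $\mathbb K$.

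**Step 3: independence of the derivatives.** By the chain rule, there are rational functions $F_{\alpha i}\in\mathbb K(X)$ such that

$$\partial^\alpha\log(1+e^{a_i\cdot x^\star+c})=F_{\alpha i}(e^cE_i)\qquad\text{for all }c\in\mathbb R.$$

Differentiating in $c$ and using (A1), we find that $\det(F_{\alpha i}'(X_i))$ is a nonzero element of $\mathbb K(X_1,\dots,X_N)$.

In characteristic zero, $N$ rational functions of $N$ variables with nonzero Jacobian determinant are algebraically independent (the Jacobian criterion). This applies to the functions $\sum_iF_{\alpha i}(X_i)$. By Step 2, substituting $X_i=E_i$ preserves independence over $\mathbb K$, and this substitution gives $\partial^\alpha h$.

**Step 4: almost every data set.** Let $(\kappa_j)$ be a countable $\mathbb R$-basis of the algebra generated by the generators of $\mathbb K$. The desired independence means that the products $\kappa_j\prod_{\alpha\in\mathcal A}(\partial^\alpha h)^{n_\alpha}$ are linearly independent over $\mathbb R$. Equivalently, all their finite Gram determinants in $L^2$ of a fixed closed ball in $\mathcal Y$ are nonzero.

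These countably many determinants are analytic in $(a_1,\dots,a_N)$. By Step 3, none vanishes identically. The union of their zero sets thus has measure zero. ∎

### A.2 Proof of Proposition 4

Write $\mu=(y,\epsilon)$ and $\Theta=(R,g)$, and let $x(\mu)$ be the local minimizer of $L+\mu\cdot\Theta$. The Hessians of $V$ and $\hat V$ agree at $\epsilon=0$. By regularity, both are negative definite on a convex neighborhood $\mathcal U$ of $\Lambda\times\{0\}$.

**A normal form.** The map $\nabla V=\Theta\circ x$ is a diffeomorphism from $\mathcal U$ onto its image. Let $\mu(\theta)$ be its inverse and put $\pi(\theta)=x(\mu(\theta))$, so that $\Theta(\pi(\theta))=\theta$. Since $\mathcal U$ is contractible, the spaces $\ker D\Theta(\pi(\theta))$ have a smooth orthonormal frame $E(\theta)$. Consider the map

$$x\longmapsto(\theta,q),\qquad\theta=\Theta(x),\qquad q=E(\theta)^\top(x-\pi(\theta)).$$

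It sends $\pi(\theta)$ to $(\theta,0)$ and has invertible differential there. It is injective on the compact set $x^\star(\Lambda)$, so it is a chart near that set.

On the fiber $\{\Theta=\theta\}$, the functions $L$ and $L+\mu(\theta)\cdot\Theta$ differ by a constant. Thus $L$ has a nondegenerate minimum on this fiber at $q=0$. Taylor's formula with integral remainder gives $L=W(\theta)+\frac12q^\top M(\theta,q)q$, with $M$ smooth and positive definite. Replacing $q$ by $M^{1/2}q$ and shrinking the chart, we obtain

$$(R,g)=\theta,\qquad L=W(\theta)+\tfrac12\|q\|^2,\qquad W(\theta)=\max_{\mu\in\mathcal U}\,\big(V(\mu)-\mu\cdot\theta\big).$$

The maximum is attained at $\mu(\theta)$. The second problem has the same normal form, with $\hat W$ and $\hat\mu$ in place of $W$ and $\mu$.

**Comparison.** Identify the two charts. The problems then have the same penalties, the same outer function, and the same inner solutions $(\nabla V(y,0),0)$. Comparing the two maxima gives

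$$|W(\theta)-\hat W(\theta)|\le\max_{\mu\in\{\mu(\theta),\hat\mu(\theta)\}}|V(\mu)-\hat V(\mu)|.$$

The $\epsilon$-components of $\mu(\theta)$ and $\hat\mu(\theta)$ vanish when $\theta=\nabla V(y,0)$. Hence the smooth function $L-\hat L$ vanishes to order $r+1$ along the inner solutions.

Now use the order-$r$ coordinates $z$ of the second problem for both problems. The two inner gradients differ by $\mathcal O(\|z-z^\star(y)\|^r)$. Identity (3) therefore passes to the first problem with the same $k$, and Prop. 1 concludes. ∎

### A.3 Proof of Proposition 7

Here $n=d-1\ge1$, and the target order is $r=n+2$. All functions of $t$ are defined near $y_0$. Put

$$h_j(t)=\frac{h^{(j)}(t)}{j!},\qquad\nu_j=h_j'(y_0)=(j+1)h_{j+1}(y_0).$$

The hypotheses say that $\nu_0\nu_2\ne\nu_1^2$ and, by (4), that $\nu_0^2<A(y_0)B(y_0)$.

**Step 1: a quadrature rule with small weights.** We claim that there are distinct real nodes $\xi_0,\dots,\xi_n$ and real weights $\omega_i^\circ$ such that

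$$
\sum_{i=0}^n\omega_i^\circ\xi_i^j=\nu_j\quad(0\le j\le n+1),\qquad\omega_0^\circ\omega_1^\circ\ne0,\qquad\Big(\sum_{i=0}^n|\omega_i^\circ|\Big)^2<A(y_0)B(y_0). \tag{A2}
$$

Let $e\in\{0,1\}$ be the first index with $\nu_e\neq0$. By Rolle's theorem and a translation, there is a polynomial $\pi$ of degree $n+1$ with distinct real roots $\bar\xi_0,\dots,\bar\xi_n$ and $\pi^{(e)}(0)=0$. On polynomials of degree at most $n+1$, the functional $P\mapsto\nu_eP^{(e)}(0)$ annihilates $\pi$. It therefore has the form $\sum_i\bar\omega_iP(\bar\xi_i)$. After relabeling, $\bar\omega_0\ne0$.

Keep the last $n$ nodes fixed, and consider the map from the remaining node and the $n+1$ weights to the moments of degrees $0,\dots,n+1$. Its Jacobian at this rule is invertible, by Hermite interpolation. As $T\to\infty$, the vector $(T^{e-j}\nu_j)_j$ tends to the moment vector of this rule. For large $T$, it is therefore the moment vector of a nearby rule.

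Multiplying the nodes of that rule by $T$ and its weights by $T^{-e}$ gives the moments $\nu_j$. The sum of the absolute weights tends to $|\nu_0|$. Indeed, the limiting rule is $\nu_0\delta_0$ if $e=0$, and the weights are $\mathcal O(1/T)$ if $e=1$. This gives the inequality in (A2). At least two weights are nonzero, because $\nu_0\nu_2\ne\nu_1^2$. Relabeling proves the claim.

**Step 2: rational approximation of $h$.** Let $\chi(\xi)=\prod_{i=1}^n(\xi-\xi_i)=\sum_{j=0}^n\chi_j\xi^j$. Choose the constant $\kappa_0$ so that $(t,\rho)=(y_0,1)$ solves

$$
\sum_{j=1}^{n+1}\chi_{j-1}h_j(t)\rho^j+\kappa_0=0. \tag{A3}
$$

By (A2), the partial derivatives of the left side in $\rho$ and in $t$ at this point are, respectively,

$$\sum_{j=0}^n\chi_j\nu_j=\omega_0^\circ\chi(\xi_0)\neq0,\qquad\sum_{j=0}^n\chi_j\nu_{j+1}=\omega_0^\circ\xi_0\chi(\xi_0).$$

Thus (A3) defines a smooth function $\rho(t)$ with $\rho(y_0)=1$ and $\rho'(y_0)=-\xi_0$.

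Define $c_1(t),\dots,c_n(t)$ by the Vandermonde system

$$
\sum_{i=1}^n\xi_i^{j-1}c_i=h_j\rho^j,\qquad1\le j\le n. \tag{A4}
$$

Since $\chi(\xi_i)=0$ for $i\geq 1$, (A3) also gives $\sum_i\xi_i^nc_i=h_{n+1}\rho^{n+1}+\kappa_0$. Consequently,

$$
h(t+\rho p_0)-h(t)+\kappa_0p_0^{n+1}-\sum_{i=1}^n\frac{c_i(t)p_0}{1-\xi_ip_0}=\mathcal O(|p_0|^{n+2}). \tag{A5}
$$

Differentiating (A4) at $y_0$ gives

$$\sum_{i=1}^n\xi_i^{j-1}c_i'(y_0)=\nu_j-\xi_0\nu_{j-1}=\sum_{i=1}^n\xi_i^{j-1}(\xi_i-\xi_0)\omega_i^\circ.$$

Hence $c_i'(y_0)=(\xi_i-\xi_0)\omega_i^\circ$. The smooth functions

$$\omega_i=\frac{c_i'}{\xi_i+\rho'}\quad(1\le i\le n),\qquad\omega_0=h'-\sum_{i=1}^n\omega_i$$

therefore satisfy $\omega_i(y_0)=\omega_i^\circ$ for $0\le i\le n$.

**Step 3: choice of second derivatives.** Let $P_1,\dots,P_n$ be the Lagrange basis for the nodes $\xi_1,\dots,\xi_n$. We seek positive smooth functions $u_0,\dots,u_n$, with $u_2,\dots,u_n$ constant, such that

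$$
\sum_{i=0}^nu_i=A,\qquad\sum_{i=0}^n\frac{\omega_i^2}{u_i}=B. \tag{A6}
$$

With $\tau_i=\omega_i/u_i$ and $S=\sum_{i=1}^nP_i(-\rho')\tau_i$, we also require

$$
S\neq0,\qquad S\ne\tau_0,\qquad\tau_1\neq\pm\tau_0. \tag{A7}
$$

It suffices to achieve this at $y_0$. The Jacobian determinant of (A6) in $(u_0,u_1)$ is $\tau_0^2-\tau_1^2\ne0$, so the implicit function theorem then extends the solution.

At $y_0$, let $\mathcal J=\{i:\omega_i\neq0\}$, which contains $0$ and $1$. Consider the open simplex and the function

$$\Sigma=\Big\{\tau\in\mathbb R^{\mathcal J}:\ \omega_i\tau_i>0,\ \sum_{i\in\mathcal J}\omega_i\tau_i=B\Big\},\qquad I(\tau)=\sum_{i\in\mathcal J}\frac{\omega_i}{\tau_i}.$$

The function $I$ is strictly convex and tends to infinity at the boundary of $\Sigma$. By Cauchy–Schwarz and (A2), its minimum is $(\sum_i|\omega_i|)^2/B<A$, attained where all $|\tau_i|$ are equal.

Since $P_1(\xi_0)\neq0$, condition (A7) excludes at most four hyperplanes through the origin. None of them contains $\Sigma$. We choose $\tau\in\Sigma$ as follows, and set $u_i=\omega_i/\tau_i$ for $i\in\mathcal J$.

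- If some weight vanishes, take $\tau$ in $\{I<A\}$ outside the hyperplanes. Share $A-I(\tau)$ equally among the $u_i$ with $i\notin\mathcal J$.
- If no weight vanishes and $n\ge2$, take a point of $\{I<A\}$ outside the hyperplanes, and a two-dimensional plane through it in the affine hull of $\Sigma$. This plane meets $\{I=A\}$ in a strictly convex closed curve. Each hyperplane contains at most two points of the curve. Take any other point of it.
- If $n=1$, take any point of $\{I=A\}$. It is not the minimizer, so $|\tau_0|\ne|\tau_1|$. Since $S=\tau_1$, (A7) holds.

**Step 4: a model of order $n+2$.** For $1\le i\le n$, put $b_i(t)=\int_{y_0}^t\omega_i$ and $\zeta_i(t)=\int_{y_0}^t\tau_i$. Let $\psi_i(s)=u_is^2/2$ for $i\ge2$. Let $\psi_1$ be a primitive of $b_1\circ\zeta_1^{-1}$, which is well defined because $\tau_1\neq0$. Then $\psi_i'(\zeta_i)=b_i$ and $\psi_i''(\zeta_i)=u_i$ for every $i\geq 1$. Define

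$$\Phi=\Phi_0(t)+\sum_{i=1}^n\big(\psi_i(w_i)-b_i(t)w_i\big),$$

with $\Phi_0$ chosen so that $\Phi=V(t,0)$ on $\Gamma$.

By (5) and (A6), $-\Phi_{tt}=\omega_0^2/u_0>0$ on $\Gamma$, so $\Phi$ is a potential. The function $\omega_0$ agrees with that of Sec. 4.2. Condition (6) is the first equation of (A6), and $v=(1/\tau_0,\mathbf 1)$. Now put

$$Z=\int_{y_0}^t\rho'\Phi_0'+\sum_{i=1}^n\big((\xi_ib_i-c_i)w_i-\xi_i\psi_i(w_i)\big).$$

Since $c_i'=(\xi_i+\rho')b_i'$, we have $Z_t=\rho'\Phi_t$. Direct substitution gives $C_i=c_i(t)$.

Take $\kappa(p_0)=\kappa_0p_0^{n+1}$, and let $\delta=\|(t,w)-(y,\zeta(y))\|$ be the inner error. Since $p_0=\mathcal O(\delta)$, (A5) shows that the right side of (7) is $\mathcal O(\delta^{n+2})$. The model thus has order $n+2$, and it satisfies $\hat V-V=\mathcal O(|\epsilon|^3)$.

**Step 5: corrections that preserve the order.** It remains to match the higher coefficients of $V$. Let $\eta=\|w-\zeta(t)\|$, which is $\mathcal O(\delta)$, and define

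$$\ell(t,w)=\sum_{i=1}^nP_i(-\rho'(t))\,(w_i-\zeta_i(t)).$$

On $\Gamma$ we have $\ell=0$ and $\ell_t=-S\neq0$. The equation $\ell(\bar t(w),w)=0$ therefore defines a smooth function $\bar t$ near $w=0$, with $\bar t(\zeta(t))=t$. In particular, $t-\bar t(w)=\mathcal O(\eta)$, and $\ell(s,w)=\mathcal O(\eta)$ for $s$ between $\bar t(w)$ and $t$.

Given $j\ge3$ and a smooth function $\beta$, add to $\Phi$ and $Z$, respectively,

$$\Delta=\int_{\bar t(w)}^t\beta(s)\,\ell(s,w)^{j-1}ds,\qquad\Delta^Z=\int_{\bar t(w)}^t\rho'(s)\beta(s)\,\ell(s,w)^{j-1}ds.$$

The relation $Z_t=\rho'\Phi_t$ is preserved. The integrands vanish at the lower endpoint, so differentiation in $w_i$ produces no boundary term. Hence $C_i$ changes by

$$\Delta C_i=-(j-1)\int_{\bar t(w)}^t\beta\,\ell^{j-2}\,(\xi_i+\rho')\,P_i(-\rho')\,ds=\mathcal O(\eta^{j-1})=\mathcal O(\delta^2).$$

For $0\le l\le n-2$, the polynomial $\xi\mapsto\xi^l(\xi+\rho')$ has degree at most $n-1$ and vanishes at $-\rho'$. Lagrange interpolation gives $\sum_i\xi_i^l(\xi_i+\rho')P_i(-\rho')=0$, and so $\sum_i\xi_i^l\Delta C_i=0$. The right side of (7) therefore changes by

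$$-\sum_{i=1}^n\frac{\Delta C_i\,p_0}{1-\xi_ip_0}=-p_0^n\sum_{i=1}^n\frac{\xi_i^{n-1}\Delta C_i}{1-\xi_ip_0}=\mathcal O(\delta^{n+2}).$$

The corrected model still has order $n+2$.

To compute the effect on $\hat V$, use $\ell$ as the integration variable in $\Delta$. This gives

$$\Delta=-\frac{\beta(t)}{j\,S(t)}\,\ell(t,w)^j+\mathcal O(\eta^{j+1}).$$

Since $\sum_iP_i=1$, we have $D\ell[v]=1-S/\tau_0$ on $\Gamma$. By Prop. 5(b), $\hat V$ changes by

$$\frac{j-1}{j\,S(y)}\Big(1-\frac{S(y)}{\tau_0(y)}\Big)^j\beta(y)\,(-\epsilon)^j+\mathcal O(|\epsilon|^{j+1}).$$

The factor multiplying $\beta(y)$ is nonzero by (A7). We can thus prescribe the coefficient of $\epsilon^j$ for all $y$ near $y_0$, without changing the lower coefficients. Doing so for $j=3,\dots,n+2$ produces a model of order $n+2$ with $\hat V-V=\mathcal O(|\epsilon|^{n+3})$.

Prop. 4, applied with $\Lambda=\{y_0\}$, gives a fixed reparameterization of order $n+2=d+1$ for the original problem. ∎
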